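# Limits of Hard Labels in Unsupervised Domain Translation: A Reverse Water-Filling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a map between two domains from unpaired samples. Shrestha and Fu proposed to remove its ambiguity by matching distributions conditioned on an auxiliary variable, with guarantees that improve as this variable takes more values. In practice the variable is often a *hard label*, that is, a function of the sample. This work determines the best accuracy that hard labels can guarantee. The number of labels turns out to be irrelevant. What matters is the probability-weighted area $\Gamma$ of their boundaries. For Gaussian data with covariance eigenvalues $\lambda_i$, the least worst-case mean-squared translation error is the lower convex envelope of the curve

$$\text{error}=4\sum_i\min(\lambda_i,\theta),\qquad \Gamma^2=\frac12\sum_i\Big(\frac1\theta-\frac1{\lambda_i}\Big)_+ .$$

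The formula holds up to a relative error that vanishes as the number of resolved directions grows, uniformly in the dimension and the covariance. The lower bound is witnessed by smooth, exactly distribution-preserving maps, and two labels attain it. For every smooth positive density on $\mathbb R^d$ with finite variance and total variation, the optimal root-mean-square error has order $d/\Gamma$ once $\Gamma$ is large.

## 1 Introduction

A translator that matches two distributions can be composed with any measure-preserving automorphism (MPA) of the source and will still match them (Moriakov et al., 2020). Shrestha & Fu (2024) address this ambiguity with the `DIMENSION` loss, which matches $I$ pairs of conditional distributions at once. Their Theorem 1 gives exact identifiability under a *sufficiently diverse condition* (SDC). Their Theorem 2 bounds the translation error when the SDC fails only on small connected sets. In both, the failure probability decays exponentially in $\binom I2$.

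**Challenge - Hard Labels.** Their image experiments use digit identities, shoe types and thresholded CLIP scores. Such labels are determined by the sample. Their later work explicitly considers conditional distributions with disjoint supports (Shrestha & Fu, 2025). The SDC fails in this setting (Fact 1), and only approximate identifiability is possible. We ask how good any approximate guarantee can be when the labels are chosen as well as possible.

**Contributions.**

- **Lower Bound: Boundary Area Limits Accuracy.** We bound the worst-case error from below in terms of the boundary area of the labels, for any alphabet size and any class shapes. For Gaussian data we obtain the entire trade-off curve, with its sharp constant. For isotropic data, labels of area $o(\sqrt d)$ are asymptotically no better than having no labels.
- **Matching Construction: Two Labels Suffice.** A random polyhedral partition attains the curve. Moreover, every labeling can be replaced by a binary one with no larger error and arbitrarily little extra area.

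**Notation.** $|\cdot|$ is the Euclidean norm, $\mathcal H^{d-1}$ is Hausdorff measure, and $W_2$ is the quadratic Wasserstein distance. We write $P_C$ for $P$ conditioned on $C$, and $t_+=\max(t,0)$. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

## 2 Preliminaries

**Assumption 1.** The source $x\sim P$ has a smooth positive density $p$ on $\mathbb R^d$, $d\ge2$, with mean zero and covariance $K={\rm diag}(\lambda_1\ge\dots\ge\lambda_d)$. The target is $y=g^\star(x)$, where $g^\star$ is a homeomorphism onto the target domain with inverse $f^\star$.

**Hard Labels and Their Area.** For a closed set $\Sigma$, put

$${\rm Area}(\Sigma)=\int_\Sigma p\,d\mathcal H^{d-1}.$$

The connected components of $\mathbb R^d\setminus\Sigma$ are the *cells* of $\Sigma$.

**Definition 1.** A *hard labeling* is a Borel map $u:\mathbb R^d\to\{1,\dots,I\}$. Its boundary is the closed set on which $u$ is not locally constant. The area and cells of $u$ are those of its boundary.

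For a labeling with finitely many polyhedral classes, adding noise $\mathcal N(0,\sigma^2{\rm Id})$ changes the label with probability $\sqrt{2/\pi}\,\sigma{\rm Area}(u)+o(\sigma)$. Area therefore measures the sensitivity of the annotator. It is also a standard complexity measure in learning theory (Klivans et al., 2008). Overlapping attributes are covered by letting $u$ be the vector of all attributes.

**Worst-Case Misalignment.** An *admissible MPA* is a homeomorphism $h$ of $\mathbb R^d$ that preserves the conditional law of $x$ given each label. By Lemma 1 of Shrestha & Fu (2024), the continuous optimal solutions of `DIMENSION` are the pairs $\hat g=g^\star\circ h$, $\hat f=h^{-1}\circ f^\star$ with $h$ admissible. Since $h$ preserves $P$,

$$\mathbb E|\hat f(y)-f^\star(y)|^2=\mathbb E|h(x)-x|^2 .$$

**Definition 2.** Let ${\rm err}(u)^2=\sup_h\mathbb E|h(x)-x|^2$, over admissible MPAs. The best guarantee available with $I$ labels and area $\Gamma$ is

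$$\mathcal E_I(\Gamma)=\inf\{{\rm err}(u):\ u\text{ takes at most }I\text{ values},\ {\rm Area}(u)\le\Gamma\}.$$

This quantity limits other losses too. The truths $g^\star$ and $g^\star\circ h$ generate the same labeled data, so every learner has worst-case root-mean-square error at least ${\rm err}(u)/2$.

The SDC requires that any two disjoint, nonempty, connected open sets have different masses under some conditional law.

**Fact 1.** *Every hard labeling of finite area violates the SDC.*

*Proof.* Its boundary is closed and Lebesgue-null, so it has a cell. Take two disjoint balls of equal $P$-mass in that cell. The label is constant there, so each conditional law gives them equal mass. $\square$

## 3 Optimal Translation Accuracy via Reverse Water-Filling

**Intuition - Labels Fix Cells and Nothing More.** Matching cannot detect a rearrangement inside a cell. To measure the possible damage, define the *spread* of a distribution by

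$${\rm sp}(\mu)^2=\sup\{\mathbb E|x-x'|^2:\ x\sim\mu,\ x'\sim\mu\},$$

where the supremum is over couplings. Put $\mathcal S(\Sigma)^2=\sum_CP(C)\,{\rm sp}(P_C)^2$, summing over the cells of $\Sigma$.

**Lemma 1.** *If $u$ has boundary $\Sigma$ of finite area, then ${\rm err}(u)\ge\mathcal S(\Sigma)$. This remains true if only smooth, compactly supported diffeomorphisms are allowed as MPAs.*

**Lemma 2.** *For every closed $\Sigma$ of finite area and every $\delta>0$, some binary labeling $u$ has ${\rm Area}(u)\le{\rm Area}(\Sigma)+\delta$ and ${\rm err}(u)\le\mathcal S(\Sigma)$.*

The two lemmas give

$$\mathcal E_2(\Gamma+\delta)\le\mathcal E_I(\Gamma)\le\mathcal E_2(\Gamma)\qquad(I\ge2,\ \delta>0).$$

Hence a larger alphabet brings no gain. It remains to find the least spread that a given area can achieve.

**The Water-Filling Curve.** For $a\ge0$, define the water level $\theta(a)\in(0,\lambda_1]$ by

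$$\sum_i\Big(\frac1{\theta(a)}-\frac1{\lambda_i}\Big)_+=2a^2 .$$

Set

$$M(a)={\rm diag}\big(\min(\lambda_i,\theta(a))\big),\qquad D(a)={\rm tr}\,M(a),$$

$$n(a)=2a^2\theta(a)=\sum_i\Big(1-\frac{\theta(a)}{\lambda_i}\Big)_+ .$$

We call $n(a)$ the number of resolved directions. Let $\bar D$ be the largest convex function on $[0,\infty)$ lying below $D$.

**Accuracy Characterization.** Our first result needs no Gaussian assumption.

**Theorem 1 (General Densities).** *Under Assumption 1, for all $I\ge2$ and $\Gamma>0$,*

$$\frac{\sqrt2\,(d-1)}{2\Gamma+\int|\nabla p|}\ \le\ \mathcal E_I(\Gamma)\ \le\ \sqrt{32D(\Gamma)}\ \le\ \frac{4d}{\Gamma}.$$

Thus $\mathcal E_I(\Gamma)$ equals $d/\Gamma$ up to absolute constants as soon as $\Gamma\ge\int|\nabla p|$.

**Towards an Exact Law.** For Gaussian data, both the constant and the dependence on the spectrum can be determined.

**Theorem 2 (Water-Filling Law).** *There is an absolute constant $c$ with the following property. If Assumption 1 holds with $P=\mathcal N(0,K)$, then for all $I\ge2$ and $\Gamma>0$,*

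$$\left|\frac{\mathcal E_I(\Gamma)^2}{4\bar D(\Gamma)}-1\right|\le c\,n(\Gamma)^{-1/10}.$$

The best labeling of area $a$ behaves like a Gaussian measurement with total Fisher information $2a^2$, which leaves residual variance $D(a)$. The factor 4 is the cost of reflecting each cell about its center. The envelope appears because different parts of the space can be labeled at different resolutions.

Theorem 2 marks how far the robust guarantee of Shrestha & Fu (2024) can be improved for hard labels. Whatever replaces the SDC, an error bound valid for all optimal solutions is at least $(2-o(1))\bar D(\Gamma)^{1/2}$ as $n(\Gamma)\to\infty$, and this value is attainable.

## 4 Related Works

Moriakov et al. (2020) described the MPA ambiguity of CycleGAN. Shrestha & Fu (2024, 2025) gave guarantees under the SDC and its relaxation. Shrestha et al. (2026) obtained identifiability from one aligned pair and structural assumptions on the map. Botvinick-Greenhouse & Yang (2026) showed that more than $2d+1$ generic, strictly positive densities determine a diffeomorphism of a compact $d$-manifold. Positivity excludes hard labels. These works give sufficient conditions for identifiability. We know of no earlier quantitative lower bound for hard labels, sharp or otherwise.

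The closest geometric work is Novaga & Song (2026). They combine Gaussian smoothing with the multi-bubble theorem of Milman & Neeman (2022) to show that optimal convex lattice tiles have asymptotically $\sqrt2$ times the area of a ball. Our Lemma 3 and smoothing step use the same combination, and we claim no novelty for it. Our problem involves cells of arbitrary shapes and sizes, an arbitrary covariance, and a transport cost in place of volume. We handle these with a matrix Fisher-information inequality and a decomposition by local resolution. The isotropic case of that inequality also follows from Fathi (2018) and Stam's inequality.

Lemma 1 adapts the cube-permutation argument of Brenier & Gangbo (2003). Our partition is the Poisson functional representation (Li & El Gamal, 2018) of a Gaussian channel, and a linear preimage of the Gaussian–Voronoi tessellation (Gusakova et al., 2022). Random partitions of small area also appear in Kindler et al. (2008). Reverse water-filling is classical under a mutual-information constraint (Cover & Thomas, 2006).

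## 5 Worked Examples

**Isotropic Data.**

**Corollary 1.** *Let $P=\mathcal N(0,{\rm Id})$, $d\to\infty$ and $\Gamma/\sqrt d\to\gamma\in[0,\infty)$. Uniformly in $I\ge2$,*

$$\frac{\mathcal E_I(\Gamma)^2}{4d}\to\begin{cases}1-\gamma/\sqrt2,&\gamma\le1/\sqrt2,\\[2pt] 1/(1+2\gamma^2),&\gamma\ge1/\sqrt2.\end{cases}$$

*Proof.* At $a=\gamma\sqrt d$ we have $\theta=D/d=1/(1+2\gamma^2)$ and $n=d(1-\theta)$. The line $1-\gamma/\sqrt2$ lies below this curve, meets it at $0$, and is tangent to it at $1/\sqrt2$. The curve is convex beyond that point. Theorem 2 gives the claim for $\gamma>0$. Monotonicity and ${\rm err}(u)^2\le4d$ give it for $\gamma=0$. $\square$

With no labels, the MPA $x\mapsto-x$ has squared error $4d$. Area $o(\sqrt d)$ therefore gains nothing to first order. For $\gamma<1/\sqrt2$, an optimal design subdivides a fraction $\sqrt2\gamma$ of the data and leaves the rest essentially unresolved.

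**Power-Law Spectra.**

**Corollary 2.** *Let $P$ be Gaussian with $\lambda_i=i^{-\beta}$, for fixed $\beta>1$. If $\Gamma\to\infty$ and $d/\Gamma^{2/(\beta+1)}\to\infty$, then*

$$\mathcal E_I(\Gamma)^2\sim\frac{4\beta}{\beta-1}\left(\frac{2(\beta+1)}{\beta}\,\Gamma^2\right)^{-\frac{\beta-1}{\beta+1}}.$$

*Proof.* Let $D_\infty$ be the curve for the infinite spectrum, and put $k=\theta^{-1/\beta}$. Riemann sums give

$$2a^2\sim\tfrac{\beta}{\beta+1}k^{\beta+1},\qquad D_\infty\sim\tfrac\beta{\beta-1}k^{1-\beta},\qquad n\sim\tfrac{\beta}{\beta+1}k .$$

Write the resulting asymptotic as $D_\infty(a)\sim c_\beta a^{-s}$. For each $\delta>0$, monotonicity gives an $a_0$ such that $D_\infty(a)\ge(1-\delta)c_\beta(a+a_0)^{-s}$ for all $a\ge0$. This minorant is convex.

Also $|D-D_\infty|=O_\beta(d^{1-\beta})$ uniformly in $a$. Indeed, for $k\le d$ the difference is the spectral tail, and for $k>d$ both terms are that small. Hence $\bar D(\Gamma)\sim c_\beta\Gamma^{-s}$, and Theorem 2 applies. $\square$

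For $\beta=1.2$, halving the root-mean-square error takes $2^{11}$ times as much boundary area.

## 6 Conclusion

With hard labels, the accuracy of diversified distribution matching is governed by boundary area. We found its order for general densities at large area, and its sharp asymptotic form for every Gaussian covariance. Two labels attain the optimum.

**Limitations.** The results concern population distributions, and the sharp constant is proved only for Gaussian data. As in Shrestha & Fu (2024), competing solutions have no prescribed Lipschitz bound. Labels whose probabilities vary continuously with $x$ are not covered. The binary construction uses arbitrarily small features and relies on exact matching. If the cell index itself is used as the label, these features are unnecessary and the upper bound holds even for discontinuous solutions. The exponent $1/10$ is not optimized.

## References

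- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
- J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
- Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16, 2003.
- T. Cover, J. Thomas. *Elements of Information Theory.* Wiley, 2006.
- M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* 23, 2018.
- A. Gusakova, Z. Kabluchko, C. Thäle. The $\beta$-Delaunay tessellation II: The Gaussian limit tessellation. *Electron. J. Probab.* 27, 2022.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
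- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
- E. Milman, J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195, 2022.
- N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
- M. Novaga, L. Song. Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898, 2026.
- S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*, 2024.
- S. Shrestha, X. Fu. Diversified flow matching with translation identifiability. *ICML*, 2025.
- S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

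---

# Supplementary Material

## A Preliminaries

### A.1 Results Used

**Perimeters.** An open set whose boundary has locally finite $\mathcal H^{d-1}$-measure has locally finite perimeter. It satisfies the Gauss–Green formula on its reduced boundary $\partial^*C$, where it has density $1/2$ (Ambrosio et al., 2000, Ch. 3). A point therefore lies on the reduced boundaries of at most two cells, and

$$\sum_C\int_{\partial^*C}p\,d\mathcal H^{d-1}\le2\,{\rm Area}(\Sigma).\tag{1}$$

We write ${\rm Per}(C)$ for the integral of the standard Gaussian density over $\partial^*C$.

**Multi-bubble theorem** (Milman & Neeman, 2022). Let $2\le N\le m$, and prescribe $N$ positive masses summing to one. For suitable $b_1,\dots,b_N$, the sets

$$\Omega_i=\{z\in\mathbb R^m:\ z_i+b_i>z_j+b_j\ \text{ for all } j\le N,\ j\ne i\}$$

have these standard Gaussian masses. They minimize $\sum_i{\rm Per}(\Omega_i)$ among all partitions of $\mathbb R^m$ with these masses.

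**Continuity equation** (Ambrosio et al., 2008, Thm. 8.3.1). If a weakly continuous curve of probability measures with finite second moments solves $\partial_t\mu_t+{\rm div}(v_t\mu_t)=0$, then $W_2(\mu_0,\mu_t)\le\int_0^t\|v_s\|_{L^2(\mu_s)}ds$.

### A.2 Elementary Properties

Mixing couplings shows that ${\rm sp}^2$ is concave. The triangle inequality and gluing of couplings give, for every point $x_0$,

$${\rm sp}(\mu)^2\le4\,\mathbb E_\mu|x-x_0|^2,\qquad|{\rm sp}(\mu)-{\rm sp}(\nu)|\le2W_2(\mu,\nu).\tag{2}$$

**Fact 2.** *For $a>0$ and $t\ge1$, each $F\in\{\theta,D,\bar D\}$ satisfies $t^{-2}F(a)\le F(ta)\le F(a)$. Moreover, with all quantities evaluated at $a$,*

$$2a^2\theta^2=n\theta\le D\le8\bar D,\qquad 2\,{\rm tr}M-{\rm tr}(M^2K^{-1})=D+2a^2\theta^2.\tag{3}$$

## B Proof of Lemmas and Facts

**Proof of Fact 2.** By definition, $\theta$ and $D$ decrease, $n=2a^2\theta$ increases, and $n\theta\le D$. Differentiation gives $D'=-4a\theta^2$ except at finitely many points. So $(a^2D)'=2a(D-2a^2\theta^2)\ge0$. This proves the scaling bounds for $\theta$ and $D$.

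They pass to $\bar D(a)=\inf\mathbb ED(\xi)$, where $\xi\ge0$ ranges over two-valued variables with mean at most $a$. Markov's inequality gives $\mathbb ED(\xi)\ge D(2a)/2\ge D(a)/8$. Finally, $\sum_iM_{ii}(1-M_{ii}/\lambda_i)=n\theta$ gives the identity in (3). $\square$

**Proof of Lemma 1.** The map

$$\Psi(x)=\Big(x_1,\dots,x_{d-1},\int_0^{x_d}p(x_1,\dots,x_{d-1},t)\,dt\Big)$$

is a diffeomorphism onto an open set, and it sends $P$ to Lebesgue measure on that set. Fix a cell $C$ and let $\Omega=\Psi(C)$.

*Swapping two cubes.* Fix $\eta\in(0,1)$, and call the concentric $(1-\eta)$-dilate of a cube its core. Take two cubes of side $\delta$ sharing a face. In coordinates $(s_1,s_2,z)$, their union is $[-\delta,\delta]\times[-\delta/2,\delta/2]^{d-1}$. Let

$$H(s)=\big((s_1/\delta)^{2m}+(2s_2/\delta)^{2m}\big)^{1/m}.$$

For a large integer $m$, both cores lie in $\{0<H<1\}$. The field $(-\partial_2H,\partial_1H,0)$ is odd and 1-homogeneous in $s$. Its nontrivial orbits thus have a common period, and its half-period map is $(s,z)\mapsto(-s,z)$.

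Multiply the field by smooth cutoffs in $H$ and in $z$ that equal one on the cores and are compactly supported in $(0,1)$ and in the open $z$-cube. The product is smooth and divergence-free. Its flow swaps the two cores and is supported inside the union of the cubes.

*Approximating a coupling.* Let $\pi$ be a measure on $\Omega\times\Omega$ with Lebesgue marginals. Let $\kappa$ be continuous and compactly supported in $\Omega\times\Omega$, with $0\le\kappa(s,t)\le|\Psi^{-1}s-\Psi^{-1}t|^2$. Choose a connected compact $L\subset\Omega$ with ${\rm supp}\,\kappa\subset L\times L$.

For small $\delta$, the closed grid cubes $Q_i$ meeting $L$ lie in $\Omega$ and are connected through faces. Composing swaps therefore realizes every permutation of their cores.

The matrix $\delta^{-d}\pi(Q_i\times Q_j)$ is doubly substochastic, so it is dominated by an average of permutation matrices. Hence one of the resulting volume-preserving diffeomorphisms $\tilde h$ satisfies

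$$\int_\Omega\kappa(s,\tilde h(s))\,ds\ge(1-\eta)^d\sum_{i,j}\pi(Q_i\times Q_j)\min_{Q_i\times Q_j}\kappa .$$

The right side tends to $\int\kappa\,d\pi$ as $\delta,\eta\to0$. Taking suprema over $\kappa$ and $\pi$, the maps $h=\Psi^{-1}\circ\tilde h\circ\Psi$ bring $\int_C|h(x)-x|^2dP$ arbitrarily close to $P(C)\,{\rm sp}(P_C)^2$.

Each such map is compactly supported in $C$ and preserves $P$ and $u$. Compose them over finitely many cells, and let these cells exhaust all cells. $\square$

**Proof of Lemma 2.** If $\Sigma$ is empty, use a constant label. Otherwise, the boundaries of the cells are dense in $\Sigma$, because $\Sigma$ has empty interior. Choose cells $C_k$ and points $s_k\in\partial C_k$ so that every cell occurs and every point of $\Sigma$ is a subsequential limit of $(s_k)$.

Inductively choose disjoint closed balls $B_k\subset C_k$, within distance $1/k$ of $s_k$, with strictly decreasing masses and ${\rm Area}(\partial B_k)\le2^{-k}\delta$. These balls accumulate exactly on $\Sigma$. Give each cell either label, and give the opposite label to the balls inside it. The boundary of this labeling is

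$$\Sigma'=\Sigma\cup\bigcup_k\partial B_k,$$

which has the required area.

The set $\Sigma'$ is also the intersection of the supports of the two conditional laws. An admissible $h$ therefore permutes the cells of $\Sigma'$. These are the open balls and the perforated cells $C\setminus\bigcup_kB_k$, which are connected since $d\ge2$.

Only the balls have connected complements, so $h$ permutes the balls. Their masses are distinct, so it maps each ball to itself. It then also preserves the unique perforated cell adjacent to each ball. Thus, given $x\in C$, the pair $(x,h(x))$ is a coupling of $P_C$ with itself. $\square$

The theorems need three more lemmas.

**Lemma 3 (Area Controls Information).** *There is an absolute $c_0$ such that every countable partition of $\mathbb R^d$, up to a null set, into sets $C$ of locally finite perimeter and standard Gaussian masses $q_C>0$ satisfies*

$$\sum_Cq_C\sqrt{1+2\log(1/q_C)}\le\frac1{\sqrt2}\sum_C{\rm Per}(C)+c_0 .$$

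*Proof.* Let $\Phi$ be the normal distribution function, and put $m(s)=\int t\,d(\Phi^s)(t)$ for $s\ge1$. This function is nonnegative and increasing. At integers it is the expected maximum of $s$ standard normals, so $m(s)=\sqrt{2\log s}+O(1)$. It therefore suffices to prove

$$\sum_Cq_C\,m(1/q_C)\le\frac1{\sqrt2}\sum_C{\rm Per}(C).$$

Merging sets does not increase total perimeter, and $m\ge0$. We may thus assume that there are finitely many sets, with masses $q_1,\dots,q_N$. The case $N=1$ is trivial. After adding dummy coordinates, the multi-bubble theorem lets us replace the sets by the $\Omega_i$.

Let $z$ be standard Gaussian, and let $J$ maximize $z_i+b_i$. The outer normal of $\Omega_i$ on its face with $\Omega_j$ is $(e_j-e_i)/\sqrt2$. Gauss–Green gives

$$\mathbb Ez_J=\frac1{\sqrt2}\sum_i{\rm Per}(\Omega_i).$$

Let $J'$ maximize $\Phi(z_i)^{1/q_i}$. Then $\Pr[J'=i,\,z_i\in dt]=\Phi(t)^{1/q_i-1}d\Phi(t)$. So $J'$ has the same law as $J$, and $\mathbb Ez_{J'}=\sum_iq_i\,m(1/q_i)$. Taking expectations in $z_J+b_J\ge z_{J'}+b_{J'}$ finishes the proof. $\square$

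**Lemma 4 (Information Controls Spread).** *Let $f$ be a $C^1$ density with finite second moment and integrable gradient. For every positive semidefinite $M$,*

$$\tfrac14{\rm sp}(f)^2\ge2\,{\rm tr}M-\mathcal J,\qquad\mathcal J=\int|M\nabla\log f|^2f .$$

*Proof.* Assume $\mathcal J<\infty$, and let $f_t=f*\mathcal N(0,2tM)$. This curve solves the continuity equation with $v_t=-M\nabla\log f_t$. Cauchy–Schwarz under the convolution gives $\int|v_t|^2f_t\le\mathcal J$. Thus $W_2(f,f_t)\le t\sqrt{\mathcal J}$.

Given a coupling $(x,x')$ of $f$ with itself and an independent $\zeta\sim\mathcal N(0,2tM)$, the pair $(x+\zeta,x'-\zeta)$ couples $f_t$ with itself. With (2), this gives

$${\rm sp}(f)^2+8t\,{\rm tr}M\le{\rm sp}(f_t)^2\le\big({\rm sp}(f)+2t\sqrt{\mathcal J}\big)^2 .$$

Letting $t\to0$ yields $8\,{\rm tr}M\le4\,{\rm sp}(f)\sqrt{\mathcal J}\le{\rm sp}(f)^2+4\mathcal J$. $\square$

**Lemma 5 (A Random Partition).** *For every $a>0$ there are a random closed set $\Sigma$ and a random map $\hat x$, constant on each cell of $\Sigma$, such that:*

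1. *$\mathbb E\int_{\Sigma\cap B}p\,d\mathcal H^{d-1}\le aP(B)$ for every Borel set $B$.*
2. *For an independent $x\sim P$, the vector $x-\hat x(x)$ has mean zero and covariance $M(a)$. It is Gaussian if $P$ is.*

*Proof.* Write $\theta=\theta(a)$ and $M=M(a)$, and let $k$ count the eigenvalues above $\theta$. Let $A$ be the $k\times d$ diagonal matrix with $A_{ii}^2=1/\theta-1/\lambda_i$. Then ${\rm tr}(A^\top A)=2a^2$ and $M^{-1}=K^{-1}+A^\top A$.

Take a Poisson process of points $(v,t)\in\mathbb R^k\times\mathbb R$ with intensity $(2\pi)^{-k/2}e^t\,dv\,dt$. Assign $x$ to the point of least cost

$$\tau=t+\tfrac12|v-Ax|^2 .$$

For any bounded set of $x$'s and any level, the expected number of points whose cost falls below that level somewhere on the set is finite. So this is a locally finite polyhedral partition. Let $\Sigma$ be the set where the minimum is tied, and put $\hat x(x)=MA^\top v$ for the winning $v$.

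For fixed $x$, the variables $z=v-Ax$ and $\tau$ have intensity $\varphi(z)e^\tau dz\,d\tau$, where $\varphi$ is the standard Gaussian density. The winner's $z$ is therefore standard Gaussian, whatever $x$ is. Hence

$$x-\hat x(x)=MK^{-1}x-MA^\top z,$$

which has covariance $M(K^{-1}+A^\top A)M=M$. This proves (2) of the lemma.

For (1) of the lemma, apply the Mecke formula to unordered pairs $(v,t),(v',t')$. They tie on the level set at height $t'$ of an affine function of $x$ with gradient $A^\top(v'-v)$. A tie at cost $\tau$ is minimal with probability $\exp(-e^\tau)$. The coarea formula in $t'$ bounds the expected weighted area in $B$ by

$$\frac{P(B)}2\iint|A^\top(z-z')|\varphi(z)\varphi(z')\,dz\,dz'\int e^{2\tau}\exp(-e^\tau)\,d\tau .$$

The last integral equals one. The double integral is at most $\sqrt{2\,{\rm tr}(A^\top A)}=2a$. $\square$

## C Proof of Theorems

### C.1 Proof of Theorem 1

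Let ${\rm Area}(u)\le\Gamma$. Let $J$ be the cell containing $x$, and let $m_C$ be the mean of $P_C$. The field

$$v=\frac{x-m_C}{\sqrt{|x-m_C|^2+\delta^2}}$$

has $|v|\le1$ and ${\rm div}\,v\ge(d-1)/\sqrt{|x-m_C|^2+\delta^2}$. Apply Gauss–Green to $pv$ on $C$, using cutoffs that tend to one and have uniformly vanishing gradients. Let $\delta\to0$, sum over cells and use (1):

$$(d-1)\,\mathbb E|x-m_J|^{-1}\le2\Gamma+\int|\nabla p| .$$

Lemma 1 with independent couplings gives ${\rm err}(u)^2\ge2\,\mathbb E|x-m_J|^2$. By Jensen's inequality this is at least $2(\mathbb E|x-m_J|^{-1})^{-2}$, which proves the lower bound.

For the upper bound, use Lemma 5 with $a=\Gamma/2$. Some realization satisfies

$$\frac{{\rm Area}(\Sigma)}a+\frac{\mathbb E_x|x-\hat x(x)|^2}{D(a)}\le2 .$$

The second term is positive, so ${\rm Area}(\Sigma)<\Gamma$. Lemma 2, (2) and Fact 2 give $\mathcal E_2(\Gamma)^2\le8D(\Gamma/2)\le32D(\Gamma)$. Finally, $n\le d$ gives $D(\Gamma)\le d\,\theta(\Gamma)\le d^2/(2\Gamma^2)$. $\square$

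### C.2 Proof of Theorem 2

**Proof Idea:** For the lower bound, we blur $x$ slightly. Lemma 3 then bounds the first moment of the score of the cell index, while Lemma 4 needs a second moment. We bridge the two by splitting each cell into pieces on which the score has a known bound, and using a separate water level on each piece.

Write $\theta,D,\bar D,n$ for the values at $\Gamma$, and put $\epsilon=n^{-1/10}$. Theorem 1 and (3) give $0\le\mathcal E_I(\Gamma)^2\le256\bar D$. We may therefore assume that $\epsilon$ is below a small absolute constant. Fact 2 gives $\theta\le\epsilon^{10}D$ and, for every $a\ge\epsilon\Gamma$,

$$\theta(a)\le\epsilon^{-2}\theta,\qquad D(a)\le\epsilon^{-2}D,\qquad{\rm tr}\big(M(a)^2\big)\le\theta(a)D(a)\le\epsilon^6D^2.\tag{4}$$

**Lower bound.** Fix $u$ with ${\rm Area}(u)\le\Gamma$, and let $J$ be the cell containing $x$.

*Step 1: Blurring.* Put $\theta_*=\theta(\Gamma/\epsilon)$ and $S=\epsilon^2M(\Gamma/\epsilon)$. The largest eigenvalue of $S$ is $\sigma^2=\epsilon^2\theta_*$. Since $\theta_*\ge\epsilon^2\theta$,

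$$\sigma\ge\epsilon^2\sqrt\theta,\qquad\sqrt2\,\sigma\Gamma\ge\epsilon^2\sqrt n=\epsilon^{-3}.\tag{5}$$

Let $R=({\rm Id}-SK^{-1})^{1/2}$. Realize $x$ as $x=Rw+S^{1/2}z$, with independent $w\sim\mathcal N(0,K)$ and $z\sim\mathcal N(0,{\rm Id})$. Since $(1-R_{ii})^2\le1-R_{ii}^2$,

$$\mathbb E|x-w|^2\le2\,{\rm tr}S\le2\epsilon^2D.\tag{6}$$

Define the smooth positive functions

$$q_C(w)=\Pr[x\in C\mid w],\qquad\ell_C(w)=\sqrt{1+2\log(1/q_C(w))}.$$

Differentiating the Gaussian kernel gives $S^{1/2}\nabla\log q_C=R\,\mathbb E[z\mid x\in C,w]$. For an event $E$ of probability $q$, Jensen's inequality gives $\exp\langle t,\mathbb E[z\mid E]\rangle\le e^{|t|^2/2}/q$ for all $t$. Hence $|\mathbb E[z\mid E]|^2\le2\log(1/q)$. Together with $\nabla\ell_C=-\nabla\log q_C/\ell_C$, this yields

$$|S^{1/2}\nabla\log q_C|\le\ell_C,\qquad|S^{1/2}\nabla\ell_C|\le1.\tag{7}$$

For fixed $w$, the set $S^{-1/2}(C-Rw)$ has standard Gaussian mass $q_C(w)$. Its Gaussian perimeter is

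$$\int_{\partial^*C}|S^{1/2}\nu|\,p(x\mid w)\,d\mathcal H^{d-1}\le\sigma\int_{\partial^*C}p(x\mid w)\,d\mathcal H^{d-1},$$

where $\nu$ is the unit normal. Apply Lemma 3, average over $w$ and use (1):

$$\mathbb E\,\ell_J(w)\le\sqrt2\,\sigma\Gamma+c_0.\tag{8}$$

*Step 2: Splitting by resolution.* Let $b=\sqrt2\,\epsilon\sigma\Gamma$, so $b\ge\epsilon^{-2}$ by (5). Let $\chi(t)=\cos(\pi t/2)$ on $[-1,1]$, and $\chi=0$ elsewhere. Then $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. Draw an integer $T\ge0$ with

$$\Pr[T=j\mid x,w]=\chi\big(\ell_J(w)/b-j\big)^2,$$

and put $a_j=(j+1)\epsilon\Gamma$. Since $|T-\ell_J(w)/b|<1$, equations (5) and (8) give

$$\ell_J(w)\le\sqrt2\,\sigma a_T,\qquad\mathbb Ea_T\le\Gamma+\frac{c_0}{\sqrt2\sigma}+2\epsilon\Gamma\le(1+3\epsilon)\Gamma.\tag{9}$$

Call $j$ *good* if $a_j\le\Gamma/\epsilon$. There are at most $\epsilon^{-2}$ good indices. For these, put $M_j=M(a_j)$ and $\theta_j=\theta(a_j)\ge\theta_*$. For the others, put $M_j=0$ and $\theta_j=0$. In all cases,

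$$\|M_jS^{-1/2}\|_{\rm op}\le\theta_j/\sigma.\tag{10}$$

To check this for good $j$, consider the $i$th diagonal entry. If $\lambda_i\ge\theta_*$, it is at most $\theta_j/\sigma$. Otherwise it equals $\sqrt{\lambda_i}/\epsilon\le\theta_*/\sigma$.

*Step 3: Fisher information of the pieces.* Given $(J,T)=(C,j)$, the density $f_{C,j}$ of $w$ is proportional to $\omega_{C,j}\,p$, where

$$\omega_{C,j}=q_C\,\chi(\ell_C/b-j)^2 .$$

This function is $C^1$ and bounded, and its gradient is bounded by (7). Write $G=\nabla\log\omega_{J,T}(w)=G_1+G_2$, with $G_1=\nabla\log q_J(w)$. By (7), (9), (10), and then (3), (4),

$$|M_TG_1|^2\le2\theta_T^2a_T^2\le\epsilon^{-2}D .$$

The sum of $\chi'(t-j)^2$ over $|t-j|<1$ is at most $\pi^2/4$. So (7) gives $\mathbb E|S^{1/2}G_2|^2\le\pi^2/b^2$. With (4), (5) and (10),

$$\big(\mathbb E|M_TG_2|^2\big)^{1/2}\le\frac{\epsilon^{-2}\theta}{\sigma}\cdot\frac\pi b\le\pi\epsilon^{-2}\sqrt\theta\le\pi\epsilon^3\sqrt D .$$

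Consequently,

$$\mathbb E|M_TG|^2\le\mathbb E[2\theta_T^2a_T^2]+O(\epsilon^2)D.\tag{11}$$

The score of $f_{J,T}$ is $G-K^{-1}w$. Gaussian integration by parts on each piece gives

$$\mathbb E\langle M_TG,M_TK^{-1}w\rangle=\mathbb E\big[|M_TK^{-1}w|^2-{\rm tr}(M_T^2K^{-1})\big].$$

Define $\Delta_j={\rm tr}(M_j^2K^{-1})-|M_jK^{-1}w|^2$. Expanding the square,

$$\mathbb E|M_T(G-K^{-1}w)|^2=\mathbb E|M_TG|^2+\mathbb E\,{\rm tr}(M_T^2K^{-1})+\mathbb E\Delta_T.\tag{12}$$

For fixed $j$, the variable $\Delta_j$ has mean zero. Its variance is $2\,{\rm tr}(M_j^4K^{-2})\le2\,{\rm tr}(M_j^2)\le2\epsilon^6D^2$, by (4). Therefore

$$\mathbb E\Delta_T\le\sum_{j\ \rm good}\mathbb E|\Delta_j|\le\sqrt2\,\epsilon D.\tag{13}$$

*Step 4: From information to misalignment.* Apply Lemma 4 to $f_{C,j}$ with the matrix $M_j$, and average. By (11)–(13) and the identity in (3),

$$\begin{aligned}\tfrac14\,\mathbb E\,{\rm sp}(f_{J,T})^2&\ge\mathbb E\big[2\,{\rm tr}M_T-{\rm tr}(M_T^2K^{-1})-2\theta_T^2a_T^2\big]-O(\epsilon)D\\&=\mathbb E\big[D(a_T)\mathbf 1_{T\ \rm good}\big]-O(\epsilon)D .\end{aligned}$$

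By (9) and Markov's inequality, $T$ fails to be good with probability $O(\epsilon)$. On that event $D(a_T)\le D$, so the indicator can be dropped at cost $O(\epsilon)D$. Jensen's inequality and Fact 2 give

$$\mathbb ED(a_T)\ge\bar D\big((1+3\epsilon)\Gamma\big)\ge(1+3\epsilon)^{-2}\bar D .$$

Since $D\le8\bar D$, we obtain $\mathbb E\,{\rm sp}(f_{J,T})^2\ge4(1-O(\epsilon))\bar D$.

Let $\mu_{C,j}$ be the law of $x$ given $(J,T)=(C,j)$. By (6), $\mathbb E\,W_2(\mu_{J,T},f_{J,T})^2\le2\epsilon^2D$. Each $P_C$ is a mixture of the $\mu_{C,j}$. Lemma 1, concavity of ${\rm sp}^2$, (2) and Minkowski's inequality now give

$$\begin{aligned}{\rm err}(u)&\ge\big(\mathbb E\,{\rm sp}(\mu_{J,T})^2\big)^{1/2}\\&\ge\big(\mathbb E\,{\rm sp}(f_{J,T})^2\big)^{1/2}-2\epsilon\sqrt{2D}\ \ge\ 2(1-O(\epsilon))\sqrt{\bar D}.\end{aligned}$$

**Upper bound.** Take a nearly optimal two-point representation of $\bar D((1-3\epsilon)\Gamma)$, and add $\epsilon\Gamma$ to both points. By Fact 2, this gives $\alpha\in[0,1]$ and $s_1,s_2\ge\epsilon\Gamma$ with

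$$\alpha s_1+(1-\alpha)s_2\le(1-2\epsilon)\Gamma,\qquad\alpha D(s_1)+(1-\alpha)D(s_2)\le(1+O(\epsilon))\bar D .$$

Let $B=\{x_1<t\}$ have mass $\alpha$, allowing $t=\pm\infty$. Its boundary has area at most $(2\pi\lambda_1)^{-1/2}\le\Gamma/\sqrt n\le\epsilon\Gamma$.

Let $(\Sigma_i,\hat x_i)$ be given by Lemma 5 with $a=s_i$. Use the first partition in $B$ and the second outside $B$, and add $\partial B$. This gives a closed set $\Sigma$ and a map $\hat x$ that is constant on its cells. The expected area of $\Sigma$ is at most $(1-\epsilon)\Gamma$, so

$$\Pr[{\rm Area}(\Sigma)<\Gamma]\ge\epsilon .$$

Over the joint randomness, $x-\hat x_i(x)\sim\mathcal N(0,M(s_i))$. Its squared norm has mean $D(s_i)$ and, by (4), variance at most $2\epsilon^6D^2$. Markov's inequality gives

$$\Pr\Big[\sum_{i=1}^2\mathbb E_x\Big|\,|x-\hat x_i(x)|^2-D(s_i)\Big|>\epsilon D\Big]\le2\sqrt2\,\epsilon^2<\epsilon .$$

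Some realization therefore has both ${\rm Area}(\Sigma)<\Gamma$ and

$$\mathbb E_x|x-\hat x(x)|^2\le\alpha D(s_1)+(1-\alpha)D(s_2)+\epsilon D\le(1+O(\epsilon))\bar D .$$

Lemma 2 and (2) give a binary labeling with area at most $\Gamma$ and ${\rm err}(u)^2\le4(1+O(\epsilon))\bar D$. Together with the lower bound, this proves the theorem. $\square$
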